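# A Short Proof of Strong Convergence for the S-Subgradient Extragradient Method, with a Corrected Condition on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suwannaut stated a strong convergence theorem for an anchored subgradient extragradient method. It concerns finitely many 1-Lipschitzian demicontractions and two finite families of inverse strongly monotone variational inequalities. As printed, the theorem is false, because the weights $b_n^i$ of the second family may vanish as fast as the anchor coefficients $\varepsilon_n$. We give a short, self-contained proof under the single added condition $\varepsilon_n/b_n^i\to0$. This condition holds whenever the weights stay away from zero. When the ratios have limits, it is also necessary for the conclusion to hold for all data. The proof has no boundedness step and no division into cases, and it uses neither Maingé's lemma nor Opial's property.

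## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. We write $F(S)$ for the fixed point set of a mapping $S$.

**Definition 1.** A mapping $S:H\to H$ is *nonexpansive* if it is 1-Lipschitzian. For $\kappa\in[0,1)$, it is *$\kappa$-demicontractive* if $F(S)\ne\emptyset$ and
$$\|Sx-q\|^2\le\|x-q\|^2+\kappa\|x-Sx\|^2\qquad(x\in H,\ q\in F(S)).\tag{1}$$

In 2009, Kangtunyakarn and Suantai [2] combined mappings $S_1,\dots,S_N$ and numbers $\rho_1,\dots,\rho_N\in[0,1]$ into the *K-mapping* $Kx=v^N$, where
$$v^0=x,\qquad v^i=v^{i-1}-\rho_i(I-S_i)v^{i-1}\quad(1\le i\le N).\tag{2}$$

The variational inequality for $A:H\to H$ on $C$ has the solution set
$$VI(C,A)=\{q\in C:\langle Aq,y-q\rangle\ge0\text{ for all }y\in C\}.\tag{3}$$
Korpelevich's extragradient method [3] of 1976 projects onto $C$ twice in each step. In 2011, Censor, Gibali and Reich [4] showed that a half-space suffices for the second projection. Kraikaew and Saejung [5] obtained strong convergence by adding Halpern's anchor [6], and Kheawborisut and Kangtunyakarn [7] treated finite families of variational inequalities.

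In 2024, Suwannaut [1] studied the following *S-subgradient extragradient method*. Given $u,x_1\in H$, put $D=\sum_{i=1}^{\bar N}a_iD_i$ and
$$\begin{cases}
z_n=P_C(x_n-\rho Dx_n),\\
R_n=\{q\in H:\langle x_n-\rho Dx_n-z_n,\,z_n-q\rangle\ge0\},\\
y_n=\varepsilon_nu+\xi_nP_{R_n}(x_n-\rho Dz_n)+\psi_nK_nx_n,\\
x_{n+1}=\zeta_ny_n+(1-\zeta_n)P_C\big(x_n-\rho\sum_{i=1}^{\hat N}b_n^iE_ix_n\big).
\end{cases}\tag{4}$$
Here $P$ denotes metric projection, and $K_n$ is the K-mapping of $S_1,\dots,S_N$ and $\rho_1^n,\dots,\rho_N^n$. The $D_i$ and $E_i$ are inverse strongly monotone, and the $S_i$ are demicontractions with Lipschitz constants at most 1. Theorem 12 of [1] asserts that, under certain control conditions, $x_n$ and $z_n$ converge strongly to the common solution nearest to $u$.

That statement needs a correction. It asks only that the $b_n^i$ lie in $(0,1)$ and sum to one, and Example 1 below refutes it. The gap is at [1, (65)], where an argument for fixed positive weights is applied to varying ones. The natural repair is to assume $\inf_nb_n^i>0$. We prove the theorem under the weaker assumption $\varepsilon_n/b_n^i\to0$.

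The argument in [1] uses two lemmas on K-mappings, a lemma on combinations of variational inequalities, Opial's property, Xu's lemma [8], and the two cases of Maingé's method [9]. We know of no other published proof. For weights bounded below, the shortest route we know through the literature is to verify the hypotheses of a theorem of Aoyama, Kimura and Kohsaka [10], as Aoyama [11, Section 5] does for a related scheme. That route leaves the convergence argument, which is again of Maingé's type, inside the cited theorem. Among recent proofs for other anchored schemes, Colao and Foglia [12, Theorem 3.4] use Maingé's two cases, and Barros et al. [13, Lemma 3.1] use a level-crossing argument in $\mathbb R^n$.

Our proof makes two simplifications.

* Lemma 3 completes one square. It identifies weak limits for all three families $S_i$, $D_i$ and $E_i$, one operator at a time. We therefore never study fixed points or limits of K-mappings, or solution sets of combined operators.
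* Lemma 4 keeps the exact identity for the anchored step. Its error term can stay above a positive constant only along subsequences that are automatically bounded and cluster weakly at solutions closer to $u$ than the nearest one. This removes the boundedness step, the usual estimate of $\limsup\langle u-p,x_n-p\rangle$ at the expected limit $p$, and the cases.

Several ingredients are borrowed. Cases have been avoided before by dividing the one-step decrease by the anchor coefficient and placing it in the error term of Xu's recursion; see, for instance, Yao, Liou and Postolache [14], where the boundedness and inner product steps remain. A related quantity, and an analogue of our ratio condition for gradient steps, appear in [12]. Deducing $Ax_n\to Ap$ from inverse strong monotonicity is classical; see [15]. Estimate (13) below is the computation of [3, 4], with a usually discarded term retained.

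## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. For $\alpha\in[0,1]$,
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{5}$$

Let $Q\subseteq H$ be nonempty, closed and convex. A point $y\in Q$ equals $P_Qx$ exactly when
$$\langle x-y,y-q\rangle\ge0\quad\text{for all }q\in Q.\tag{6}$$
Hence, if $y=P_Q(x-h)$ and $q\in Q$, then
$$\|x-q\|^2-\|y-q\|^2=\|x-y\|^2+2\langle x-y,y-q\rangle\ge\|x-y\|^2+2\langle h,y-q\rangle.\tag{7}$$

**Definition 2.** For $\nu>0$, a mapping $A:H\to H$ is *$\nu$-inverse strongly monotone* ($\nu$-ism) if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y\in H$.

Such an $A$ is $1/\nu$-Lipschitzian, and $\lambda A$ is $\nu/\lambda$-ism for $\lambda>0$. If $S$ is nonexpansive, expanding $\|Sx-Sy\|^2\le\|x-y\|^2$ shows that $I-S$ is $\frac12$-ism. Also, $F(S)=VI(H,I-S)$.

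For an ism mapping $A$, the set $VI(Q,A)$ is closed and convex. Indeed, it equals $\{q\in Q:\langle Ay,y-q\rangle\ge0\text{ for all }y\in Q\}$ by Minty's argument: monotonicity gives one inclusion, and replacing $y$ by $q+t(y-q)$ with $t\downarrow0$ gives the other.

**Lemma 3.** *Let $A$ be $\nu$-ism with $\nu>\frac12$, let $p\in VI(Q,A)$, and put*
$$g_A(x,y)=\|x-y\|^2+2\langle Ax,y-p\rangle\qquad(x\in H,\ y\in Q).\tag{8}$$
*Then $g_A\ge0$. If $g_A(x_n,y_n)\to0$, then $x_n-y_n\to0$. If in addition $x_n\rightharpoonup\omega$, then $\omega\in VI(Q,A)$.*

*Proof.* Put $e=Ax-Ap$. Since $\langle e,x-p\rangle\ge\nu\|e\|^2$,
$$g_A(x,y)\ge\|x-y-e\|^2+(2\nu-1)\|e\|^2+2\langle Ap,y-p\rangle,$$
and all three terms are nonnegative. Thus $g_A(x_n,y_n)\to0$ forces $Ax_n\to Ap$, $x_n-y_n\to0$ and $\langle Ap,y_n-p\rangle\to0$.

If also $x_n\rightharpoonup\omega$, then $y_n\rightharpoonup\omega$, so $\omega\in Q$ and $\langle Ap,\omega-p\rangle=0$. Passing to the limit in $\nu\|Ax_n-A\omega\|^2\le\langle Ax_n-A\omega,x_n-\omega\rangle$ gives $A\omega=Ap$. Hence $\langle A\omega,q-\omega\rangle=\langle Ap,q-p\rangle\ge0$ for all $q\in Q$. ∎

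**Lemma 4.** *Let $\Omega\subseteq H$ be nonempty, closed and convex, and let $p=P_\Omega u$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)w_n,\qquad \Delta_n:=\|x_n-p\|^2-\|w_n-p\|^2\ge0.$$
*Suppose also that $\omega\in\Omega$ whenever $w_n\rightharpoonup\omega$ and $\Delta_n=O(\alpha_n)$ along one subsequence. Then $x_n\to p$.*

*Proof.* Put $s_n=\|x_n-p\|^2$, $d=\|u-p\|$ and $m_n=\|u-w_n\|^2+\Delta_n/\alpha_n$. By (5),
$$s_{n+1}=(1-\alpha_n)s_n+\alpha_n\big(d^2-(1-\alpha_n)m_n\big).\tag{9}$$
Suppose that $m_n\le r<d^2$ along a subsequence. There $\Delta_n\le r\alpha_n$ and $\|u-w_n\|^2\le r$. A weak cluster point $\omega$ of these $w_n$ then lies in $\Omega$ and satisfies $\|u-\omega\|^2\le r<d^2$, which is impossible. So $\liminf m_n\ge d^2$.

For any $\sigma>0$, (9) now gives $s_{n+1}-\sigma\le(1-\alpha_n)(s_n-\sigma)$ for all large $n$. Since $\prod_{n\ge k}(1-\alpha_n)=0$ for every $k$, we get $\limsup s_n\le\sigma$. ∎

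## 3. Strong Convergence Theorem

**Theorem 5.** *Let $D_i:H\to H$ be $\eta_i$-ism $(1\le i\le\bar N)$, let $E_i:H\to H$ be $\nu_i$-ism $(1\le i\le\hat N)$, and let $S_i:H\to H$ be nonexpansive $(1\le i\le N)$. Assume that*
$$\Omega=\bigcap_{i=1}^NF(S_i)\cap\bigcap_{i=1}^{\bar N}VI(C,D_i)\cap\bigcap_{i=1}^{\hat N}VI(C,E_i)\ne\emptyset.\tag{10}$$
*Let $0<\rho<\eta:=\min_i\eta_i$, $\rho<2\min_i\nu_i$, and $\rho_i^n\in[\mu,\bar\mu]\subset(0,1)$. Let $a_i,b_n^i>0$ with $\sum_ia_i=\sum_ib_n^i=1$. Let $\varepsilon_n,\xi_n,\psi_n,\zeta_n\in(0,1)$ satisfy $\varepsilon_n+\xi_n+\psi_n=1$ and*

*(i) $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$;*

*(ii) $0<\tau\le\xi_n,\psi_n,\zeta_n\le\upsilon<1$ for some constants $\tau,\upsilon$;*

*(iii) $\varepsilon_n/b_n^i\to0$ for each $i$.*

*Then, for all $u,x_1\in H$, the sequences $\{x_n\}$ and $\{z_n\}$ in (4) converge strongly to $p=P_\Omega u$.*

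*Proof.* Write $\delta(x,y)=\|x-p\|^2-\|y-p\|^2$ and $B_i=\bar\mu(I-S_i)$. Lemma 3 applies to $\rho D_i$ and $\rho E_i$ with $Q=C$. It applies to $B_i$ with $Q=H$, and $VI(H,B_i)=F(S_i)$. Put
$$c_n=P_{R_n}(x_n-\rho Dz_n),\qquad t_n=P_C\Big(x_n-\rho\sum_ib_n^iE_ix_n\Big),$$
and let $x_n=v_n^0,v_n^1,\dots,v_n^N=K_nx_n$ be the points in (2).

*Step 1: three estimates.* Inequality (7) with $q=p$ gives
$$\delta(x_n,t_n)\ge\sum_ib_n^i\,g_{\rho E_i}(x_n,t_n).\tag{11}$$

Apply (7) to each step of (2), with $Q=H$, $q=p$ and $h=(\rho_i^n/\bar\mu)B_iv_n^{i-1}$. Since $\mu\le\rho_i^n/\bar\mu\le1$, summation gives
$$\delta(x_n,v_n^N)\ge\sum_i\frac{\rho_i^n}{\bar\mu}\,g_{B_i}(v_n^{i-1},v_n^i)\ge\mu\sum_ig_{B_i}(v_n^{i-1},v_n^i).\tag{12}$$

By (6), $p\in C\subseteq R_n$ and $z_n=P_{R_n}(x_n-\rho Dx_n)$. Apply (7) first to $c_n$ with $q=p$ and then to $z_n$ with $q=c_n$. As $D$ is $1/\eta$-Lipschitzian,
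$$\begin{aligned}
\delta(x_n,c_n)&\ge\|x_n-c_n\|^2+2\rho\langle Dz_n,c_n-p\rangle\\
&\ge\|x_n-z_n\|^2+\|z_n-c_n\|^2+2\rho\langle Dx_n-Dz_n,z_n-c_n\rangle+2\rho\langle Dz_n,z_n-p\rangle\\
&\ge\Big(1-\frac\rho\eta\Big)\big(\|x_n-z_n\|^2+\|z_n-c_n\|^2\big)+\sum_ia_i\,g_{\rho D_i}(z_n,z_n).
\end{aligned}\tag{13}$$
By Lemma 3, every term in the final bounds of (11)–(13) is nonnegative.

*Step 2: the hypotheses of Lemma 4.* Put $\alpha_n=\zeta_n\varepsilon_n$, so that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_{n+1}=\alpha_nu+(1-\alpha_n)w_n$, where
$$w_n=\frac{\zeta_n\xi_nc_n+\zeta_n\psi_nv_n^N+(1-\zeta_n)t_n}{1-\alpha_n}.$$
This is a convex combination with coefficients at least $\theta=\min\{\tau^2,1-\upsilon\}$. By convexity of the squared norm,
$$\Delta_n=\delta(x_n,w_n)\ge\theta\big(\delta(x_n,c_n)+\delta(x_n,v_n^N)+\delta(x_n,t_n)\big)\ge0.\tag{14}$$

Take a subsequence along which $w_n\rightharpoonup\omega$ and $\Delta_n=O(\alpha_n)$. Along it, every term in the final bounds of (11)–(13) is $O(\varepsilon_n)$. By (i) and (iii), the quantities
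$$g_{\rho E_i}(x_n,t_n),\quad g_{B_i}(v_n^{i-1},v_n^i),\quad g_{\rho D_i}(z_n,z_n),\quad\|x_n-z_n\|,\quad\|z_n-c_n\|$$
all tend to zero. Together with Lemma 3, this shows that $t_n$, $v_n^i$, $z_n$, $c_n$, and hence $w_n$, differ from $x_n$ by terms tending to zero in norm. So all of these sequences converge weakly to $\omega$. The last assertion of Lemma 3 places $\omega$ in every $VI(C,E_i)$, every $F(S_i)$ and every $VI(C,D_i)$. Thus $\omega\in\Omega$.

Lemma 4 gives $x_n\to p$. Finally, $p\in VI(C,D)$, so continuity and (6) give $z_n\to P_C(p-\rho Dp)=p$. ∎

**Remark 6.** Apart from (iii), every hypothesis above follows from those of [1, Theorem 12], whose $\mathscr Q_n$ and $\mathscr Z_n$ are our $x_n$ and $z_n$. The $S_i$ there have Lipschitz constants $L_i\le1$, so they are nonexpansive. The $\rho_i^n$ there lie in a compact subinterval of $(0,\gamma_2)$, where $\gamma_2<1$. We read $\Omega$ as the intersection used in [1, (64), (65), (69)], take $a_i>0$ as in [1, (13)], and place the brackets in the iteration as in [1, (14)].

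**Remark 7.** The proof also gives a bound when (iii) is dropped. Let $J$ be the set of $i$ with $\varepsilon_n/b_n^i\to0$. Define $\Omega_J$ as in (10), keeping $VI(C,E_i)$ only for $i\in J$. In Step 2, pass to a further subsequence on which one fixed weight is at least $1/\hat N$. This again gives $x_n-t_n\to0$, and hence $\omega\in\Omega_J$. The proof of Lemma 4 then yields $\liminf m_n\ge\operatorname{dist}(u,\Omega_J)^2$, and therefore
$$\limsup_{n\to\infty}\|x_n-p\|^2\le\operatorname{dist}(u,\Omega)^2-\operatorname{dist}(u,\Omega_J)^2.$$

## 4. Examples

The two examples explain condition (iii). A related effect is known: in a two-mapping Halpern scheme, a mapping whose weight is negligible against the anchor coefficient drops out of the limit [11, Theorem 4.1].

In both examples, $H=C=\mathbb R$, $u=1$, $\rho=\frac12$, $D_i=0$ and $S_i=I$. For one index $j$ we take $E_j=I$, and the other $E_i$ are zero. All $D_i$ and $E_i$ are 1-ism, each $S_i$ is 0-demicontractive and 1-Lipschitzian, and $\Omega=\{0\}$. For any admissible $a_i$ and $\rho_i^n$, we have $R_n=\mathbb R$ and $z_n=K_nx_n=x_n$. So (4) becomes
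$$x_{n+1}=\alpha_n+(1-\alpha_n-\beta_n)x_n,\qquad\alpha_n=\zeta_n\varepsilon_n,\quad\beta_n=\tfrac12(1-\zeta_n)b_n^j.\tag{15}$$

**Example 1.** Let $\hat N=2$, $j=1$, $x_1=\frac23$ and
$$\varepsilon_n=b_n^1=\frac1{n+1},\qquad b_n^2=\frac n{n+1},\qquad\xi_n=\psi_n=\frac n{2(n+1)},\qquad\zeta_n=\frac12.$$
Then all hypotheses of [1, Theorem 12] hold, but its conclusion fails.

*Solution.* Conditions (i) and (ii) hold with $\tau=\frac14$ and $\upsilon=\frac12$. Recursion (15) reads $x_{n+1}=x_n+\frac14\varepsilon_n(2-3x_n)$. Hence $x_n=z_n=\frac23$ for all $n$, whereas $P_\Omega u=0$.

**Example 2.** Take any parameter sequences satisfying the hypotheses of Theorem 5 other than (iii), and suppose that $\liminf_n\varepsilon_n/b_n^j>0$. With $x_1=1$, the iterates do not converge to $P_\Omega u$.

*Solution.* Since $\zeta_n\ge\tau$, there is $M>0$ with $\beta_n\le M\alpha_n$ for all $n$. Put $\ell=1/(1+M)$. As $\alpha_n+\beta_n\le1$, the inequality $x_n\ge\ell$ implies
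$$x_{n+1}\ge\ell+\alpha_n-(\alpha_n+\beta_n)\ell\ge\ell.$$
Thus $x_n\ge\ell>0$ for all $n$.

## 5. Conclusion

Theorem 12 of [1] fails for unrestricted weights. With the condition $\varepsilon_n/b_n^i\to0$ added, it follows from the projection inequality, one completed square and the identity (9). The condition covers all weights bounded away from zero, including those in both numerical examples of [1]. When each ratio $\varepsilon_n/b_n^i$ has a limit in $[0,\infty]$, Theorem 5 and Example 2 show that the condition is necessary and sufficient for the conclusion to hold for all admissible data. We do not characterize the remaining oscillating weights, for which Remark 7 gives only an error bound.

## References

[1] S. Suwannaut, "Subgradient extragradient method for finite Lipschitzian demicontractions and variational inequality problems in a Hilbert space," *Journal of Mathematics*, vol. 2024, Article ID 7793048, 2024.

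[2] A. Kangtunyakarn and S. Suantai, "A new mapping for finding common solutions of equilibrium problems and fixed point problems of finite family of nonexpansive mappings," *Nonlinear Analysis*, vol. 71, pp. 4448–4460, 2009.

[3] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[4] Y. Censor, A. Gibali, and S. Reich, "The subgradient extragradient method for solving variational inequalities in Hilbert space," *Journal of Optimization Theory and Applications*, vol. 148, pp. 318–335, 2011.

[5] R. Kraikaew and S. Saejung, "Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 163, pp. 399–412, 2014.

[6] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

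[7] A. Kheawborisut and A. Kangtunyakarn, "Modified subgradient extragradient method for system of variational inclusion problem and finite family of variational inequalities problem in real Hilbert space," *Journal of Inequalities and Applications*, vol. 2021, article 53, 2021.

[8] H. K. Xu, "An iterative approach to quadratic optimization," *Journal of Optimization Theory and Applications*, vol. 116, pp. 659–678, 2003.

[9] P. E. Maingé, "A hybrid extragradient-viscosity method for monotone operators and fixed point problems," *SIAM Journal on Control and Optimization*, vol. 47, pp. 1499–1515, 2008.

[10] K. Aoyama, Y. Kimura, and F. Kohsaka, "Strong convergence theorems for strongly relatively nonexpansive sequences and applications," *Journal of Nonlinear Analysis and Optimization*, vol. 3, pp. 67–77, 2012.

[11] K. Aoyama, "Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space," arXiv:1709.08901, 2017.

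[12] V. Colao and K. R. Foglia, "On the convergence of HalpernSGD," arXiv:2601.18906, 2026.

[13] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[14] Y. Yao, Y.-C. Liou, and M. Postolache, "Self-adaptive algorithms for the split problem of the demicontractive operators," *Optimization*, vol. 67, pp. 1309–1319, 2018.

[15] W. Takahashi and M. Toyoda, "Weak convergence theorems for nonexpansive mappings and monotone mappings," *Journal of Optimization Theory and Applications*, vol. 118, pp. 417–428, 2003.
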